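# Choosing the Message Order for Exact Interval Propagation in Qualitative Probabilistic Networks Is NEXP-Complete

Claude

*Autonomous unpublished manuscript*

**Abstract**

The outcome of inference in an interval-based qualitative probabilistic network depends on the order in which influences are combined. Kwisthout and Tel proved that finding an informative ordering is NP-hard, left membership of NP open, and suggested that bounded treewidth might permit efficient algorithms. We settle both questions for the interval-propagation procedure of Renooij and Van der Gaag, in which a node forwards its whole interval after each change. Here an ordering specifies the order in which each call handles its neighbours. With exact rational arithmetic and a single observation, deciding whether some ordering gives the output node an interval other than $[-1,1]$ is NEXP-complete. The problem is therefore unconditionally outside NP. This holds even if the in-degree and the treewidth of the moral graph are bounded by a constant. If intervals are rounded outward to multiples of $\frac14$, and orderings that produce an empty interval are rejected, the problem on general graphs is PSPACE-complete.

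## 1 Introduction

Qualitative probabilistic networks [13], or QPNs, replace conditional probabilities by signs, which can be propagated in polynomial time [2]. Since signs cannot weigh conflicting influences, Renooij and Van der Gaag [9] replaced them by intervals and kept the propagation procedure. They observed that the procedure may then take exponential time. Its result also depends on the order of the messages.

Kwisthout and Tel [5] studied whether some ordering yields an informative result. They proved this problem NP-hard, both for rational intervals and for intervals rounded to multiples of $\frac14$. They left membership of NP open, noting that an interval can change once for each trail that reaches its node. We know of no stronger published bounds for these problems. The $\mathrm{NP}^{\mathrm{PP}}$-completeness result of De Campos and Cozman [1] concerns a different task, exact inference over the distributions that a semi-qualitative network admits.

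The notion of an ordering is informal in [5]. The hardness proof there evaluates each node once, whereas the discussion of membership considers the repeated updates of the propagation procedure. Our results concern this procedure. We show that its successful runs have no polynomially verifiable certificates of any kind, because the problem is NEXP-complete. This remains so on graphs of bounded treewidth, where inference in a fully quantified network is easy [6].

Two ingredients of our proof have precedents. Exponentially long computations are described by periodic constraints with large shifts in [8], and tilings are expressed as sums of translates in [7]. Storing a tape in a rational number is familiar from neural networks [12]. The main difficulty here is that the nodes that carry out the computation cannot subtract or be reset: their intervals only widen.

In Section 2 we recall interval networks and state the problem. Section 3 introduces a linear model of propagation and the equation from which we reduce. We prove NEXP-completeness in Section 4, treat rounded intervals in Section 5, and conclude in Section 6.

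## 2 Interval-Based Networks

An *interval network* $Q=(G,\Delta)$ consists of an acyclic digraph $G$ and an interval $F(V,W)\subseteq[-1,1]$ for each arc $V\to W$. The interval bounds the change in the probability of $W$ when $V$ changes from false to true and the other parents of $W$ are held fixed. Endpoints are fractions written in binary. Against the direction of an arc we use the default of [9]: $F(W,V)$ is the smallest of $[0,0]$, $[0,1]$, $[-1,0]$ and $[-1,1]$ that contains $F(V,W)$. Intervals are combined by

$$[a,b]\otimes[c,d]=\{xy : x\in[a,b],\ y\in[c,d]\},\qquad [a,b]\oplus[c,d]=[a+c,\,b+d]\cap[-1,1].$$

Each node $V$ holds an interval $\mathrm{val}(V)$, initially $[0,0]$. An observation of a node $I$ is entered by the call Propagate$(\emptyset,I,[1,1])$ of Figure 1. This is the procedure of [9, Section 4.4], shown for signs in [5, Figure 4].

```
procedure Propagate(trail, V, msg):
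    val(V) ← val(V) ⊕ msg
    trail ← trail ∪ {V}
    for each active neighbour W of V do
        msg ← val(V) ⊗ F(V,W)
        if W ∉ trail and val(W) ⊕ msg ≠ val(W)
        then Propagate(trail, W, msg)
```

Fig. 1. Interval propagation. The trail is passed by value.

A call is *downward* if it is made by a parent of $V$, and *upward* otherwise. There are no earlier observations, so trails are blocked at head-to-head nodes. Thus all neighbours are active in an upward call, and only children are active in a downward call.

A trail is determined by the nodes that it enters upward and those that it enters downward. Each trail gives at most one call, so there are at most $3^n$ calls in a network with $n$ nodes.

**Example 1** Let $I$ have arcs to $A$ and $B$ with interval $[1,1]$. Give $A\to U$ the interval $[-\frac15,0]$, give $B\to U$ the interval $[-\frac25,0]$, and give $U\to Y$ and $I\to Y$ the interval $[0,1]$. Node $U$ is called twice, so the first message it receives is counted twice in $Y$. If $I$ handles $A$ before $B$, then $Y$ ends with $[-\frac45,1]$. Otherwise $Y$ ends with $[-1,1]$.

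### 2.1 Problem definition

A *run* is an execution of the procedure in which each call chooses the order of its loop freely. A run that produces an empty interval fails. For this procedure, the problem iPieqnetd of [5] reads as follows.

**Prop-iPieqnetd**

**Instance:** An interval network $Q$, an observed node $I$, and an output node $Y\ne I$.

**Question:** Is there a run that does not fail and ends with $\mathrm{val}(Y)\neq[-1,1]$?

## 3 Linear Networks

Suppose that a node holds $[-m,u]$ with $m,u\ge0$. Along an arc with interval $[0,\omega]$, $\omega>0$, it sends the lower endpoint $-\omega m$. Against such an arc it sends $-m$. Until they reach $-1$, lower endpoints therefore behave linearly. We carry out most of the reduction in a model that keeps only this behaviour.

**Definition 2** A *linear network* is an acyclic digraph with positive arc weights, a root $S$, and three further designated nodes $K_1,K_2,K_3$. Each node $V$ has a value $m(V)$, initially $1$ for $S$ and $0$ for the other nodes.

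A call on $V$ adds its message to $m(V)$. It then calls, in any order, all active neighbours that are not on the trail and are different from $S$. It sends $m(V)$ to a parent, and $\omega\, m(V)$ to a child along an arc of weight $\omega$.

A *run* consists of four upward calls, on $S,K_1,K_2,K_3$ in this order, each with an empty trail and message $0$.

### 3.1 A hard equation

A *rotating machine* is a nondeterministic machine with a circular tape, whose head advances one cell in each step. It starts in state $q_0$ at the first symbol of a nonempty input $w$, and the rest of the tape is blank. It accepts by reaching a state $q_f\neq q_0$, which has no transitions, with an entirely blank tape.

Fix a NEXP-complete language $L$ of nonempty words. There is a fixed rotating machine such that $w\in L$ if and only if the machine accepts $w$ on a tape of $T$ cells within $N=T^2$ steps. Here $T>|w|$ is a power of two computable from $w$ in polynomial time.

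To see this, take a one-tape machine for $L$, and let $T-2$ bound its time and space. One revolution sets up the initial configuration and marks the first cell. Each further revolution simulates one step, guessing one cell in advance whether the simulated head will move left. After acceptance, a last revolution erases the tape.

Let the rotating machine have $k$ transitions. Give the non-blank symbols and the states other than $q_f$ distinct powers of $k+2$ as codes $\langle\cdot\rangle$. The blank and $q_f$ have code $0$. If transition $j$ reads $a$ in state $q$, writes $a'$ and enters $q'$, put

$$\sigma_{j,0}=\langle q\rangle+\langle a\rangle,\qquad \sigma_{j,1}=-\langle q'\rangle,\qquad \sigma_{j,T}=-\langle a'\rangle .$$

Throughout, $\ell$ ranges over $\{0,1,T\}$. Let $e_1=\langle q_0\rangle+\langle w_1\rangle$, let $e_t=\langle w_t\rangle$ for $1<t\le|w|$, and let $e_t=0$ for $t>|w|$. For a number $\varepsilon=2^{-s}$, define

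$$\gamma_0=0,\qquad \gamma_1=1,\qquad \gamma_{t+1}=(2+\varepsilon)\gamma_t-\gamma_{t-1},\qquad \eta=\sum_{t=1}^{|w|}e_t\gamma_t .$$

**Lemma 3** *Suppose that $2^s>\sum_{j,\ell}|\sigma_{j,\ell}|+\max_t e_t$. Then $w\in L$ if and only if there are $x_{j,t}\in\{0,1\}$ with*

$$\sum_{j=1}^k\sum_{t=1}^N x_{j,t}\sum_\ell\sigma_{j,\ell}\,\gamma_{t+\ell}=\eta. \tag{1}$$

*Proof.* Set $x_{j,t}=0$ outside $1\le t\le N$. Equation (1) says that $\sum_{t\ge1}d_t\gamma_t=0$, where

$$d_t=\sum_{j,\ell}\sigma_{j,\ell}\,x_{j,t-\ell}-e_t .$$

Each $\gamma_t$ is a monic integer polynomial in $\varepsilon$ of degree $t-1$. If (1) holds and $d_t$ is the last nonzero coefficient, then $2^{-s}$ is a root of an integer polynomial with leading coefficient $d_t$. Hence $2^s$ divides $d_t$, contrary to $|d_t|<2^s$. So (1) holds exactly when all $d_t$ vanish.

In $d_t$, each nonzero code has a coefficient of absolute value at most $k+1$. Thus $d_t=0$ exactly when all these coefficients vanish. Read $x_{j,t}=1$ as "transition $j$ is used at step $t$". The conditions then say the following, counting with multiplicity.

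- The states left at step $t$ are the states other than $q_f$ entered at step $t-1$. At step $1$, just $q_0$ is left.
- The non-blank symbols read at step $t$ are those written at step $t-T$, or those initially in cell $t$ if $t\le T$.

By the first condition, exactly one transition is used at each step until $q_f$ is entered, and none afterwards. For $t=N+1$ it forces $q_f$ to be entered by step $N$. The second condition says that each step reads the correct symbol and that no non-blank symbol remains at the end. The solutions are therefore the accepting computations. □

## 4 Complexity of the Problem

The reduction has three steps. We first build a linear network in which two sinks can end with a prescribed difference if and only if (1) is solvable. Their values are exponentially long, so we cannot write them down as thresholds. We therefore add gadgets that can shift both values to fractions of polynomial length. Finally we turn the linear network into an interval network that tests for these fractions exactly.

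### 4.1 Construction for the equation

A *ladder* of height $h$ has nodes $C_0,\dots,C_h$ and $C'_1,\dots,C'_h$, with arcs $C_i\to C_{i-1}$ and $C_i\to C'_i\to C_{i-1}$. An upward call on its *foot* $C_0$ causes $2^h$ upward calls on its *top* $C_h$, which we call *ticks*.

We take three ladders as *clocks*. They have feet $K_1,K_2,K_3$ and produce $1$, $T$ and $N$ ticks, respectively. The top of clock $c$ gets two parents $H_c$ and $H'_c$. The top of clock 3 also gets parents $A_0,\dots,A_k$. These parents are the *hubs*. In each tick, every hub of that clock is called upward once, in an arbitrary order. Such a call, with the calls nested in it, is a *visit* to the hub.

Ladder nodes and hubs are *control nodes*. The remaining nodes, other than $S$, are *data nodes*. Each data node $V$ comes in two copies $V^+$ and $V^-$, and we write

$$\hat V=m(V^+)-m(V^-).$$

An arc between data nodes stands for two arcs, each between copies of equal sign. An arc between a control node and a data node is present for both copies. To give $V$ the integer *seed* $\sigma$ is to add arcs $S\to V^\pm$ of weights $1+\max(\pm\sigma,0)$. The data nodes are a sink $Z$ and the nodes of the following gadgets.

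*Generators.* Put $\sigma_{0,\ell}=-\sum_{j=1}^k\sigma_{j,\ell}$. For $0\le j\le k$ and each $\ell$, generator $(j,\ell)$ has its own nodes $P,X,O,U$ and the arcs

$$P\to X,\qquad O\to X,\qquad O\to U,\qquad A_j\to U,\qquad U\to Z.$$

Its node $X$ has seed $\sigma_{j,\ell}$. The generator is attached to clock 3. It is also attached to clock 1 if $\ell=1$, and to clock 2 if $\ell=T$. Attachment to clock $c$ consists of the arcs $P\to H_c$ and $X\to H'_c$.

*Guards.* There is a guard for each of the four pairs of hubs $(H_1,H'_1)$, $(H_2,H'_2)$, $(H_3,H'_3)$ and $(A_0,H'_3)$. The guard for $(H,H')$ has its own nodes $O,O',U$ and the arcs

$$O\to H,\qquad O'\to H',\qquad O\to U,\qquad O'\to U,\qquad U\to Z.$$

Its node $O'$ has seed $\kappa$, specified below.

The *core* consists of the control nodes and the copies of all nodes $P,X,O,O'$. These are exactly the feet and their ancestors other than $S$. Arcs within the core have weight $\varepsilon$, and arcs into the nodes $U$ and $Z$ have weight $1$.

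Let $\nu$ be the size of the core, and put $\Lambda=3^{\nu+1}$. There are at most $\Lambda$ calls on core nodes. Choose the least $s$ that satisfies the hypothesis of Lemma 3 and $2^s\ge\max(8N^2,\,2\Lambda^{\nu+1})$. Then choose the least integer

$$\kappa>|\eta|+24N^3\sum_{j=0}^k\sum_\ell|\sigma_{j,\ell}|,$$

and put $\Gamma=4+(T+1)^2+2(N+1)^2$ and $\tau=\kappa\Gamma+\eta>0$. We call the resulting network $\mathcal N_1$.

**Lemma 4** *Some run of $\mathcal N_1$ ends with $\hat Z=\tau$ if and only if $w\in L$.*

*Proof.* The hubs $A_j$ are never called downward, and no other control node has a data child. A control node thus sends messages to data nodes only when it is a hub being visited. It then sends the same amount to both copies. Consequently the differences do not depend on the values of the control nodes. The gadgets share only the sink, so we can compute their contributions to $\hat Z$ separately.

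Consider the guard for $(H,H')$ on a clock with $n$ ticks. The call on $S$ sets $\hat O'=\hat U=\kappa$ and contributes $\kappa$. A visit to $H$ contributes $\hat U$. A visit to $H'$ increases $\hat U$ by $\kappa$ and then contributes $\hat U$. If $H$ precedes $H'$ in every tick, the total is

$$\kappa\Big(1+\sum_{t=1}^n(2t+1)\Big)=\kappa(n+1)^2.$$

Each tick with the opposite order adds $\kappa$. Call a run *regular* if no guard has such a tick. The guards contribute $\kappa\Gamma$ in a regular run, and at least $\kappa\Gamma+\kappa$ in any other run.

Next consider generator $(j,\ell)$, with seed $\sigma$. After the call on $S$ we have $\hat X=\sigma$ and $\hat P=\hat O=\hat U=0$. For an attached clock $c$, a visit to $H_c$ calls $P$ upward and then $X$ downward. A visit to $H'_c$ calls $X$ upward, and $X$ calls its parents $P$ and $O$. The effects are as follows.

| Hub visited | Effect, from left to right |
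|---|---|
| $H_c$ | $\hat X\leftarrow\hat X+\varepsilon\hat P$ |
| $H'_c$ | $\hat P\leftarrow\hat P+\hat X$; $\ \hat O\leftarrow\hat O+\hat X$; $\ \hat U\leftarrow\hat U+\hat O$; $\ \hat Z\leftarrow\hat Z+\hat U$ |
| $A_j$ | $\hat Z\leftarrow\hat Z+\hat U$ |

Each of the first two rows is executed at most $2N$ times, and the third $N$ times. Let $\mu$ be the largest value of $|\hat X|$ in a run. Then $|\hat P|=|\hat O|\le2N\mu$ throughout, so $\mu\le|\sigma|+4\varepsilon N^2\mu$. This gives $\mu\le2|\sigma|$ and $|\hat U|\le8N^2|\sigma|$. The generator therefore contributes at most $24N^3|\sigma|$ in absolute value. By the choice of $\kappa$, every irregular run ends with $\hat Z>\tau$.

In a regular run the first two rows alternate, starting with the first. After $i$ executions of both we have $\hat X=\sigma(\gamma_i-\gamma_{i-1})$ and $\hat P=\hat O=\sigma\gamma_i$, by induction on $i\geq 1$. In tick $t$ of clock 3, the visit to $H'_3$ thus increases $\hat U$ by $\sigma\gamma_{t+\ell}$.

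Put $x_{j,t}=1$ if $A_j$ follows $H'_3$ in this tick, and $x_{j,t}=0$ otherwise. The contribution of the generator is

$$\sigma_{j,\ell}\Big(b_\ell+\sum_{t=1}^N x_{j,t}\gamma_{t+\ell}\Big),$$

where $b_\ell$ does not depend on $j$. The terms with $b_\ell$ cancel, since $\sum_{j=0}^k\sigma_{j,\ell}=0$. Regularity forces $x_{0,t}=0$ and leaves all other $x_{j,t}$ free. Hence $\hat Z-\kappa\Gamma$ is the left side of (1), and Lemma 3 applies. □

We also need a bound on the values themselves.

**Lemma 5** *Extend $\mathcal N_1$ to a linear network with $n$ nodes, without adding arcs into the core or into $S$. Suppose that arcs leaving $S$ have weight at most $\omega$, and all other arcs have weight at most $1$. Then no value in any run exceeds $2\omega\Lambda^\nu3^{n^2}$.*

*Proof.* Values never decrease. Let $\mu$ be the largest final value in the core. A core node receives at most $\omega+\Lambda\varepsilon\mu$ from its parents, and at most $\Lambda$ messages from its core children. Induction from the feet upward gives $\mu\le(\omega+\Lambda\varepsilon\mu)\Lambda^\nu$. By the choice of $s$, we get $\mu\le2\omega\Lambda^\nu$. Any other node except $S$ receives at most $3^n$ messages, each bounded by $\omega$ or by the final value of a parent. Induction in topological order completes the proof. □

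### 4.2 Construction for rounding and padding

The next two gadgets are only called downward. They affect no node of $\mathcal N_1$ other than $Z^+$ and $Z^-$, to which they add equal amounts. Lemma 4 therefore remains valid.

*The rounding gadget.* List the core nodes as $V_1,\dots,V_\nu$, keeping each ladder together in the order $C_0,C'_1,C_1,\dots$. Add a chain $W_1\to\dots\to W_\nu=W$ and the arcs $V_i\to W_i$. Add a ladder of height $s-1$, whose unprimed nodes we name $B_0,\dots,B_{s-1}$, and a node $D$. The remaining arcs are

$$W\to B_b\quad(0\le b<s),\qquad W\to D,\qquad B_0\to D,\qquad D\to Z^\pm .$$

The arc $W\to D$ has weight $\varepsilon$. All other new arcs have weight $1$.

A call in the core lengthens denominators by at most $s$ bits. The gadget uses the corresponding call on $W$ to clear $s$ bits of the final sum.

**Lemma 6** *Every run of $\mathcal N_1$ extends to a run with the rounding gadget that ends with $m(Z^+)\in\varepsilon\mathbb Z$.*

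*Proof.* Let each call on a core node handle its child in the chain first. Let $y_1,\dots,y_p$ be the updated values in the successive calls on core nodes. Let $h_i\ge0$ be the least integer with $y_1,\dots,y_i\in2^{-h_i}\mathbb Z$, and put $h_0=0$. Each $y_i$ is obtained from $0$ or an earlier value by adding an integer, an earlier value, or $\varepsilon$ times an earlier value. Hence

$$h_{i-1}\le h_i\le h_{i-1}+s. \tag{2}$$

Each call in the core causes one call on $W$ before the next call in the core begins. The value $v_i$ of $W$ in its $i$th call is $y_i$ plus an integer combination of $y_1,\dots,y_{i-1}$. So $2^{h_i}v_i$ is an integer, and it is odd if $h_i>h_{i-1}$.

By linearity, the final value of $Z^+$ has the form

$$m_0+\sum_{i=1}^p v_i(\varepsilon n_i+g_i).$$

Here $m_0\in2^{-h_p}\mathbb Z$ is its final value in $\mathcal N_1$. The integer $n_i$ counts the calls on $D$ from the $i$th message along $W\to D$ onward, including the call made by that message. The integer $g_i$ counts how often the copies of $v_i$ sent into the ladder are eventually added to $Z^+$. Both depend only on the orders chosen inside calls $i,\dots,p$ on $W$.

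A message from $W$ to $B_b$ causes $2^b$ calls on $D$. Each call on $W$ therefore causes $2^s$ calls on $D$ in total. Given $0\le d<2^s$, let the $i$th call on $W$ handle $B_b$ after $D$ exactly when bit $b$ of $d$ is $1$. Then $n_i=1+d+2^s(p-i)$. Thus we can give $n_i$ any residue modulo $2^s$.

We fix the orders inside the calls on $W$ from the last call to the first, maintaining

$$z_i:=m_0+\sum_{j>i}v_j(\varepsilon n_j+g_j)\in2^{-h_i-s}\mathbb Z .$$

This holds for $i=p$. Suppose it holds for some $i\ge1$. If $h_i=h_{i-1}$, then any order in call $i$ establishes it for $i-1$. Otherwise $2^{h_i}v_i$ is odd, and we can choose $n_i$ such that

$$2^{h_i+s}z_i+(2^{h_i}v_i)\,n_i\equiv0\pmod{2^s}.$$

Whatever the resulting $g_i$ is, we obtain $z_{i-1}\in2^{-h_i}\mathbb Z$. By (2), this set is contained in $2^{-h_{i-1}-s}\mathbb Z$. In the end, $m(Z^+)=z_0\in\varepsilon\mathbb Z$. □

*The padding gadget.* By Lemma 5 we can compute a polynomially bounded $r$ such that $(2^r-1)\varepsilon$ exceeds both $\tau$ and every value of $Z^+$ in the network built so far. Add a chain $M_r\to\dots\to M_1\to Z^\pm$ and nodes $M'_i$ with arcs $M'_i\to M_i$, all of weight $1$. Add arcs $S\to M_i$ of weight $\rho_i$ and $S\to M'_i$ of weight $2\rho_i$, where $\rho_i$ is determined as follows.

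Suppose that $S$ handles the pairs $\{M_1,M'_1\},\dots,\{M_r,M'_r\}$ one after another. The sequence of calls on the chain does not depend on the order within the pairs. Hence the first and second messages that pair $i$ delivers to $M_i$ are counted fixed numbers of times in $Z^+$, say $\alpha_i$ and $\beta_i$. These integers are found by simulating $O(r^2)$ calls. We have $\alpha_i>\beta_i$, since $M_i$ forwards the first message once before the second arrives.

Depending on its order, pair $i$ contributes $\rho_i(2\alpha_i+\beta_i)$ or $\rho_i(\alpha_i+2\beta_i)$. Put

$$\rho_i=\frac{2^{i-1}\varepsilon}{\alpha_i-\beta_i},\qquad \theta^+=\sum_{i=1}^r\rho_i(2\alpha_i+\beta_i),\qquad \theta^-=\theta^+-\tau .$$

The gadget can then contribute $\theta^+-d\varepsilon$ for any integer $0\le d<2^r$. Also $\theta^+\ge(2^r-1)\varepsilon>\tau$, so $\theta^->0$. We call the complete linear network $\mathcal N$.

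**Lemma 7** *Some run of $\mathcal N$ ends with $m(Z^+)=\theta^+$ and $m(Z^-)=\theta^-$ if and only if $w\in L$.*

*Proof.* Such a run has $\hat Z=\tau$, so $w\in L$ by Lemma 4. Conversely, take a run of $\mathcal N_1$ with $\hat Z=\tau$. Lemma 6 extends it to a run with $m(Z^+)=d\varepsilon$ for an integer $0\le d<2^r$. Let the padding gadget add $\theta^+-d\varepsilon$ to both sinks. □

### 4.3 Construction of the interval network

We turn $\mathcal N$ into an interval network $Q_w$, using a scaling factor $\delta>0$. An arc of weight $\omega$ gets the interval $[0,\delta\omega]$ if it leaves $S$, and $[0,\omega]$ otherwise. We then add three parts.

*The observed node.* Add $I$, an arc $S\to I$ with interval $[-1,1]$, and arcs $K_c\to I$ with interval $[0,1]$.

*The order test.* There are six *probes* $E_1,\dots,E_6$. The probes $E_1$ and $E_6$ are new children of $I$, with interval $[1,1]$. The probe $E_2$ is $S$. The probe $E_{2+c}$ is a new parent of $K_c$, with interval $[0,1]$. Add nodes $J$ and $Y$, and the arcs

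$$E_i\to J:\ [-\tfrac{i}{100},0],\qquad J\to Y:\ [0,1],\qquad I\to Y:\ [-\tfrac{43}{100},1].$$

*The equality tests.* Replace each of $Z^+$ and $Z^-$ by two nodes $Z^\pm_1$ and $Z^\pm_6$, both with the incoming arcs of the node they replace. Add four *alarms* $\Omega^\pm_1,\Omega^\pm_6$ and the following arcs, where $i\in\{1,6\}$:

$$E_i\to Z_i^\pm:\ [\delta\theta^\pm,1],\qquad Z_1^\pm\to\Omega_1^\pm:\ [0,1],\qquad Z_6^\pm\to\Omega_6^\pm:\ [1,1],$$

$$E_1\to\Omega_6^\pm:\ [-1,1],\qquad \Omega_i^\pm\to Y:\ [-\tfrac1{500},0].$$

Let $n$ be the number of nodes of $Q_w$. Choose $\delta$ such that $1/\delta$ exceeds $3^n\theta^+$, all weights of $\mathcal N$, and all values in runs of $\mathcal N$. By Lemma 5, a fraction of polynomial length suffices.

**Lemma 8** *No run of $Q_w$ fails. Some run ends with $\mathrm{val}(Y)\ne[-1,1]$ if and only if $w\in L$.*

*Proof.* The nodes $I,E_1,E_6$ are called once and hold $[1,1]$. A node $Z_i^\pm$ receives only one message that does not contain $0$, so its lower endpoint is at most $\delta\theta^+$. The lower endpoint of $\Omega_6^\pm$ thus stays below $3^n\delta\theta^+<1$. All other nodes receive only messages containing $0$, and no upper endpoint is ever negative. So no interval becomes empty.

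All messages to $Y$ contain $0$, and the message from $I$ has upper endpoint $1$. Define the *cost* of a run as the sum of the absolute values of the lower endpoints of these messages. Then $Y$ ends with $[-1,1]$ exactly when the cost is at least $1$.

*The order at $I$.* In every run, the messages from $I$ to $E_1,S,K_1,K_2,K_3,E_6$ all cause calls. This is clear for $E_1$ and $E_6$. Until $I$ handles $S$, the core nodes and $S$ have lower endpoint $0$, so the message $[-1,1]$ changes $S$. Until $I$ handles $K_c$, that node has had at most $\Lambda$ calls, all along arcs with interval $[0,\varepsilon]$. Its upper endpoint is thus below $1$, so the message $[0,1]$ changes it.

During the call corresponding to $E_i$, this probe gets upper endpoint $1$ and sends the lower endpoint $-\frac{i}{100}$ to $J$. Node $J$ forwards its accumulated interval each time, unless its lower endpoint is already $-1$, in which case the cost is already at least $1$.

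The partial sums of $1,2,\dots,6$ add up to $56$. Those of any other arrangement add up to at least $57$. Further messages to $J$ can only increase the cost. Hence the cost is at least $\frac{57}{100}+\frac{43}{100}=1$ unless $I$ handles $E_1,S,K_1,K_2,K_3,E_6$ in this order. Call a run with this order *proper*.

*The simulation.* In a proper run, $S$ holds $[-1,1]$ after its first call and is never called again. So $J$ costs exactly $\frac{56}{100}$.

In $\mathcal N$, every message between nodes is positive, because the feet are descendants of $S$ and become positive during the call on $S$. By induction over the calls, every node $V$ of $\mathcal N$ other than $S$ and $Z^\pm$ holds an interval $[-\delta m(V),u]$ in $Q_w$, with $u\ge0$. Indeed, $\delta m(V)<1$, so its lower endpoint is never truncated and every such message passes the test for a change.

The proper runs thus reproduce exactly the runs of $\mathcal N$. The simulated messages to each $Z_i^\pm$ have lower endpoints with sum $-\delta m(Z^\pm)$, where $m(Z^\pm)$ is the final value.

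*The alarms.* The call on $E_1$ causes one call on each alarm. Afterwards $\Omega_1^\pm$ holds $[0,1]$ and $\Omega_6^\pm$ holds $[-1,1]$.

The lower endpoint of $Z_1^\pm$ then decreases from $\delta\theta^\pm$ to $\delta(\theta^\pm-m(Z^\pm))$. Its alarm changes again exactly when this endpoint becomes negative, that is, when $m(Z^\pm)>\theta^\pm$.

The interval of $Z_6^\pm$ contains $0$ until $E_6$ is called, so until then its messages leave $[-1,1]$ unchanged. It then becomes $[\delta(\theta^\pm-m(Z^\pm)),1]$. Its alarm changes again exactly when $m(Z^\pm)<\theta^\pm$.

An alarm has upper endpoint $1$ in each of its calls, so each call costs $\frac1{500}$. If $m(Z^\pm)=\theta^\pm$ for both signs, the cost is $\frac{99}{100}+\frac4{500}<1$. Otherwise there are at least five calls on alarms, and the cost is at least $1$. Lemma 7 completes the proof. □

### 4.4 NEXP-completeness proof

**Theorem 9** *Prop-iPieqnetd is NEXP-complete under polynomial-time many-one reductions. There is a constant $c$ such that it remains so for networks with in-degree at most $c$ whose moral graph has treewidth at most $c$.*

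*Proof.* A run has at most $3^n$ calls. If $d$ is the product of the denominators in the input, then all endpoints of node intervals after $i$ calls are multiples of $d^{-i}$. A run can therefore be guessed and simulated in exponential time.

For hardness, note that $\nu$, $s$ and $r$ are polynomial in $|w|$. The numbers $\eta,\kappa,\rho_i,\theta^\pm$ and $\delta$ are computable in polynomial time. So is $Q_w$, and Lemma 8 gives the reduction.

The machine is fixed, so the number of hubs, generators and guards is constant. All in-degrees are therefore bounded. The only parts of $Q_w$ that grow with $w$ are the clocks with their segments of the chain $W_1,\dots,W_\nu$, the ladder of the rounding gadget, and the padding gadget. Each has bounded treewidth, and deleting a constant number of nodes separates them. Hence the underlying graph has bounded treewidth. Adding to each bag of a tree decomposition the parents of its nodes gives a decomposition of the moral graph of bounded width. □

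The hardness does not rely on contradictory intervals. Each node of $Q_w$ has at most one incoming arc whose interval excludes $0$, and that interval contains $1$. Let such a node copy that parent, and let all other nodes be independent fair coins. This probabilistic network respects every arc interval.

It is equally hard to decide whether some run derives a positive sign. Change the interval of $I\to Y$ to $[0.568,1]$. The other messages to $Y$ cost $0.568$ in the successful runs above, and at least $0.57$ in all others. So some run ends with $\mathrm{val}(Y)\subseteq[0,1]$ if and only if $w\in L$.

### 4.5 Non-membership of NP

**Corollary 10** *Prop-iPieqnetd is not in NP, even for the restricted networks of Theorem 9. For some constant $a>0$, it cannot be decided on these networks in nondeterministic time $O(2^{n^a})$, where $n$ is the input length.*

*Proof.* By the nondeterministic time hierarchy theorem [11], some language in NEXP is not in $\mathrm{NTIME}(2^n)$. By Theorem 9 it reduces to our problem, with instances of length at most $n^b$ for some constant $b$ and all large $n$. Take $a=1/b$. □

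## 5 Operator Variants

The relaxation scheme $R_{1/4}$ of [5] replaces the result $[a,b]$ of each operation by $[\lfloor4a\rfloor/4,\lceil4b\rceil/4]$. Let Relaxed-Prop-iPieqnetd be our problem with this scheme and with all arc endpoints in $\frac14\mathbb Z$. As before, a run that produces an empty interval fails. We put no restriction on the graph, and we do not require the arc intervals to be jointly realisable.

We reduce from independent set reconfiguration. An instance consists of a graph on $n$ vertices and two independent sets $A$ and $B$ of size $r$. The question is whether $A$ can be turned into $B$ by adding or removing one vertex at a time, passing only through independent sets of size at least $r-1$. This problem is PSPACE-complete. If a sequence exists, there is one that uses only the sizes $r-1$ and $r$. See [3] and [4, Theorem 3 and Section 4].

In this section a number $a$ also denotes the interval $[a,a]$. A *follower* of a node $V$ is a node joined to $V$ through eight relay nodes of its own. The arcs from $V$ to the relays have interval $1$. Four arcs from the relays to the follower have interval $1$, and four have interval $-1$.

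The observed node $I$ is the only root, so all later calls are downward. It has a child $V_0$ with interval $\frac14$, and $V_{i+1}$ is a follower of $V_i$ for $0\le i<n$. For each vertex $u$ there is a follower $X_u$ of $V_n$. Add nodes $E,\Omega,Y$ and the arcs

$$I\to E:\ 1,\qquad I\to\Omega:\ [-1,1],\qquad \Omega\to Y:\ [-\tfrac14,\tfrac14],\qquad I\to Y:\ [-\tfrac12,1].$$

There are three kinds of *checkers*. All arcs from a node $X_u$ to a checker have interval $\frac14$.

(a) For each set $e$ that is an edge or a single vertex, a checker has the parents $X_u$, $u\in e$. It has an arc from $I$ with interval $[(|e\cap A|-1)/4,1]$ and an arc to $\Omega$ with interval $1$.

(b) One checker has all $X_u$ as parents. It has an arc from $I$ with interval $[\frac14,1]$ and an arc to $Y$ with interval $[0,1]$.

(c) For each $u\in B$, a checker has the parent $X_u$. It has an arc from $I$ with interval $[\frac14,1]$, an arc from $E$ with interval $[(|\{u\}\cap A|-2)/4,1]$, and an arc to $Y$ with interval $[0,1]$.

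**Theorem 11** *Relaxed-Prop-iPieqnetd is PSPACE-complete, even if the observed node is the only root.*

*Proof.* The node intervals and the recursion stack occupy polynomial space. Membership follows from $\mathrm{NPSPACE}=\mathrm{PSPACE}$ [10].

For hardness, observe that a call which leaves $X_u$ with lower endpoint $l$ sends the lower endpoint $\lfloor l\rfloor/4$ to its checkers. Let the integer $y_u$ start at $|\{u\}\cap A|$ and change by $\lfloor l\rfloor$ at each such call.

Suppose that a reconfiguration sequence exists. Take one with sizes $r-1$ and $r$ and with fewer than $2^n$ steps. Let $I$ handle $Y$, $\Omega$, the checkers, $V_0$ and $E$, in this order.

If a node takes the successive values $\frac14,0,-\frac14,0,\frac14,\dots$, then its relays alternate between $\frac14$ and $0$. Each time the node takes the value $\frac14$, a follower receives four messages $+\frac14$ and four messages $-\frac14$, in an order of our choice. For $V_1,\dots,V_n$ we use the order $+,-,-,+,+,-,-,+$. This reproduces the pattern at twice the rate, so $V_n$ takes the value $\frac14$ on $2^n$ occasions.

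On each occasion we perform the next step of the sequence, if there is one, as follows.

- To add $u$, give $X_u$ the four positive messages first. It reaches $1$ once, so $y_u$ increases by $1$.
- To remove $u$, use the order $-,+,+,-,+,-,+,-$. Then $X_u$ is negative once, so $y_u$ decreases by $1$.
- For every other vertex, alternate $+,-$. This leaves $y_u$ unchanged.

All checkers keep upper endpoint $1$. The lower endpoint of a checker (a) is $(\sum_{u\in e}y_u-1)/4\in\{-\frac14,0\}$, so $\Omega$ is called only once. The lower endpoints of the checkers (b) and (c) stay in $[0,\frac12]$. The run does not fail, and $Y$ ends with $[-\frac34,1]$.

Conversely, take a run that does not fail and ends with $\mathrm{val}(Y)\neq[-1,1]$. All messages to $Y$ contain $0$. Apart from the message from $I$, at most one of them can have a negative lower endpoint. Every call that leaves $\Omega$ different from $[0,0]$ sends such a message. Since $\Omega$ is called at least once, its first call sends the only one. In particular, the checkers (b) and (c) never have a negative lower endpoint.

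Adding $[-1,1]$ to an interval gives an interval of length at least $1$, and changes it unless it was $[-1,1]$. So the message from $I$ either causes the first call on $\Omega$, or finds $\Omega$ already at $[-1,1]$ as a result of that call. In both cases the first call sets $\Omega$ to $[-1,1]$. A second call would leave an interval of length at least $1$, so there is none. It follows that no checker (a) ever has a positive lower endpoint.

Truncation can only raise a lower endpoint, and the message from $I$ to a checker (a) has a nonpositive lower endpoint. The lower endpoints of the checkers (b) and (c) are never truncated. After every completed call on a node $X_u$ we therefore have

$$y_u\le1\ \text{ for all vertices } u,\qquad y_u+y_v\le1\ \text{ for all edges } uv,\qquad \sum_u y_u\ge r-1 .$$

At the end, checker (c) for $u\in B$ has lower endpoint $(y_u-1)/4$, so $y_u=1$.

The sets $\{u:y_u=1\}$ are thus independent, have size at least $r-1$, and change by at most one vertex at a time. They lead from $A$ to a superset of $B$. Removing the surplus vertices completes a reconfiguration sequence. □

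## 6 Conclusion

We have determined the complexity of choosing an informative message order for the interval-propagation procedure. With exact fractions the problem is NEXP-complete, and bounded treewidth does not help. With the scheme $R_{1/4}$ it is PSPACE-complete. The exact and the rounded problem thus differ in complexity unless $\mathrm{PSPACE}=\mathrm{NEXP}$.

Both proofs use the fact that a node forwards its accumulated interval after every change. They do not apply to evaluation methods that process each node once, or to the variant in [9] that limits the number of changes. Nor do they cover the enhanced operators with strong and weak signs.

In Theorem 9, the computation itself takes place where $\oplus$ is ordinary addition of lower endpoints. Its dependence on the order comes from repeated forwarding, which is a source of order dependence separate from the non-associativity of $\oplus$. We have not optimised the constant in that theorem, and it remains open at which treewidth the hardness begins.
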